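# Switching Between Stabilizing Transmission Modes for Remote State Estimation over Markov Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—A smart sensor reports a linear process with $\rho(A)>1$ over an ergodic finite-state Markov channel. A transmission mode assigns a packet drop probability to each channel state, and the modes that keep the remote estimator mean-square stable are known. We ask whether the sensor may switch among finitely many such modes, following a clock or its acknowledgments. We prove that this is always safe if and only if the channel is reversible and its transition matrix has no negative eigenvalue. Convexity of the stability region is not enough. When an undirected graph specifies the permitted switches, schedules of period two decide stability on every reversible channel. On a non-reversible channel, no bound on the period works for all graphs. For drop probabilities that stay above a positive floor and change by at most $s$ per slot, the required stability margin is zero, $\Theta(s^2)$ or $\Theta(s)$, the last exactly for non-reversible channels. Under the same floor, on compact families of channels whose reversible part has positive eigenvalues, the least number of stabilizing modes that can cause instability is $\Theta(1/\Delta)$, where $\Delta$ is the defect in detailed balance.

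## I. Introduction

### A. Motivation

The packet drop probability of a wireless link depends on the fading state and on settings such as power, coding and modulation. A fixed rule for these settings produces a vector $d$ with one drop probability per channel state. We call this vector a *mode*. Liu, Quevedo, Li, Johansson and Vucetic [1] proved that remote estimation with a smart sensor is mean-square stable exactly when
$$\rho^2(A)\,\rho(DM)<1. \tag{1}$$
Here $A$ is the plant matrix, $M$ is the channel transition matrix and $D=\operatorname{diag}(d)$.

They also observed that the region (1) is convex for some channels and not for others. Convexity is useful because testing a few modes then certifies their convex hull. That certificate, however, applies to a mode that is held forever. A link that ramps its power after a loss, or cycles through several configurations, moves between modes. This leads to our question: *for which channels can individually stabilizing modes be switched without losing stability?*

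### B. Related Works

For a **fixed mode**, (1) extends the condition for independent drops in [2]. The function $d\mapsto\rho(DM)$ is convex when $M^{-1}$ is an M-matrix [3]. For reversible $M$, it is convex if all eigenvalues are nonnegative, and concave if all but the largest are nonpositive; see [4] and its references. These results do not address switching.

For **time-varying parameters**, mean-square stability of Markov jump systems is governed by a joint spectral radius and is NP-hard to decide in general [5]. Products of length two determine this radius for matrix sets closed under transposition [6]. Splitting diagonal weights into square roots and bounding operator norms is also standard for Markov chains; see, e.g., [7]. Our upper bounds use that device. Sufficient conditions for slowly varying systems go back to [8].

The closest work concerns **populations in changing environments**. In continuous time, Monmarché, Schreiber and Strickler [9] computed the first-order correction to the growth rate under slow switching. They showed that it is nonpositive for symmetric dispersal, and that asymmetric dispersal can make the growth rate non-monotone in the switching frequency. Such corrections are geometric phases, an idea that we borrow from [9], [10]. To our knowledge, neither the converse statements nor the sharp orders below have appeared in these lines of work.

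### C. Contributions

For $\rho(A)>1$, an ergodic channel, and switching driven by a clock, acknowledgments or independent randomness, we obtain the following.

1. We characterize the channels on which switching never destroys stability, and those on which it never creates stability (Theorem 1).
2. We give an exact pairwise stability test for reversible channels. For every other channel, no test of bounded period is valid for all switching graphs (Theorem 2).
3. With a positive floor on the drop probabilities, we find the order of the margin needed under slow switching (Theorem 3). On compact families with a positive definite reversible part, we also find how the margin and the number of modes needed for instability scale with irreversibility (Theorem 4).

The main step is to show that the geometric phase around a suitable small loop of modes is bounded below by a multiple of the defect in detailed balance.

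### D. Outline and Notations

Section II gives the model and Section III states the results. Section IV develops the lemmas that Section V uses to prove them. Section VI gives examples and Section VII concludes.

*Notations:* $\rho(\cdot)$ is the spectral radius, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is its operator norm, and $\mathbf 1$ is the all-ones vector. For vectors $d,d',d_t$, the matrices $D,D',D_t$ are the corresponding diagonal matrices. The letters $K$ and $\eta$ denote positive constants that may change from line to line.

## II. System Model

### A. Process Model and Smart Sensor

The process and its measurements obey
$$\mathbf x_{t+1}=A\mathbf x_t+\mathbf w_t,\qquad \mathbf y_t=C\mathbf x_t+\mathbf v_t,$$
with independent white Gaussian noises of covariances $W$ and $V$. As in [1], $(A,C)$ is observable, $(A,\sqrt W)$ is controllable, and the sensor transmits its steady-state Kalman estimate in every slot. Throughout,
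$$\lambda\triangleq\rho(A)>1 .$$

### B. Wireless Channel and Transmission Modes

The channel state $h_t\in\{1,\dots,n\}$ is an ergodic (irreducible and aperiodic) Markov chain with row-stochastic matrix $M=[p_{ij}]$. It starts in its stationary distribution $\pi$.

Let $\Pi=\operatorname{diag}(\pi)$ and $\langle f,g\rangle=f^\top\Pi g$, with induced operator norm $\|\cdot\|_\pi$. The adjoint of a matrix $X$ is $X^*=\Pi^{-1}X^\top\Pi$. The channel is *reversible* if $M=M^*$. Its *reversible part* and its *defect* are
$$\bar M=\tfrac12(M+M^*),\qquad \Delta=\max_{i,j}|\pi_ip_{ij}-\pi_jp_{ji}| .$$

A *mode* is a vector $d\in[0,1]^n$. A *policy* selects the mode $d_t$ as a function of $t$, the outcomes of earlier transmissions, and a random seed. Packet $t$ is dropped if $U_t<d_t(h_t)$, where the $U_t$ are i.i.d. uniform on $[0,1]$. The seed, the sequence $U_t$, the channel and the process are mutually independent. A *schedule* is a deterministic periodic sequence of modes.

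Channel state information may be used within a mode, but not to select the mode. Selecting after seeing $h_t$ would splice entries of different modes into a new one.

### C. Remote Estimation and Stability Criteria

Let $\delta_t$ be the number of consecutive drops immediately before slot $t$, with $\delta_0=0$. The remote error covariance satisfies $\operatorname{Tr}P_t=c(\delta_t+1)$ for a nondecreasing function $c$. By [1, Propositions 1 and 2], for every $\epsilon>0$ and all large $i$,
$$\eta\lambda^{2i}\le c(i)\le K(\lambda^2+\epsilon)^i. \tag{2}$$

**Definition 1.** A policy is *stabilizing* if
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathsf E[\operatorname{Tr}P_t]<\infty .$$

**Definition 2.** Put $r(d)=\rho(DM)$ for $d\ge0$. A mode is *stabilizing* if $\lambda^2r(d)<1$ and *destabilizing* if $\lambda^2r(d)>1$. It has *margin* $m$ if $\lambda^2r(d)\le e^{-m}$.

## III. Main Results

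All results are under the assumptions of Section II.

### A. The Necessary and Sufficient Condition for Safe Switching

**Theorem 1.**

(i) Every policy over every finite set of stabilizing modes is stabilizing if and only if $M$ is reversible and has no negative eigenvalue.

(ii) No policy over any finite set of destabilizing modes is stabilizing if and only if $M$ is reversible and has no eigenvalue in $(0,1)$.

When either condition fails, a schedule provides a counterexample.

**Remark 1.** Neither condition involves the plant. Both hold together only when $M=\mathbf 1\pi^\top$, that is, for i.i.d. fading. For $n\ge3$, almost every channel is non-reversible and violates both.

**Corollary 1 (Two states).** For $n=2$, property (i) holds if and only if $p_{12}+p_{21}\le1$. Property (ii) holds if and only if $p_{12}+p_{21}\ge1$.

Indeed, a two-state chain is reversible, with second eigenvalue $1-p_{12}-p_{21}$.

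**Corollary 2 (Slow fading).** If $p_{ij}=0$ for $|i-j|>1$ and $p_{ii}\ge1/2$ for all $i$, then property (i) holds.

Such a chain is reversible, and its eigenvalues are nonnegative because $2M-I$ is stochastic.

### B. Exact Tests for a Given Set of Modes

A *switching graph* is a finite undirected graph whose vertices are modes, with loops allowed. A policy is *admissible* if its consecutive modes are always joined by an edge.

**Theorem 2.**

(i) Let $M$ be reversible. All admissible policies are stabilizing if and only if every edge $\{d,d'\}$ satisfies
$$\rho^4(A)\,\rho(DMD'M)<1. \tag{3}$$

(ii) Let $M$ be non-reversible. For every $L$ there is a switching graph, with a loop at each vertex, on which all admissible schedules of period at most $L$ are stabilizing but some admissible schedule is not.

### C. Margins and the Number of Modes

Fix a floor $\underline d\in(0,\lambda^{-2})$ and let $\mathcal B=[\underline d,1]^n$. For $s>0$, let $m_\star(s)$ be the infimum of the numbers $m>0$ with the following property: every policy whose modes lie in $\mathcal B$, have margin $m$, and satisfy $|d_{t+1}-d_t|\le s$ is stabilizing.

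**Theorem 3.** For a fixed channel, as $s\to0$,
$$m_\star(s)=\begin{cases}0,& M\text{ reversible with no negative eigenvalue},\\ \Theta(s^2),& M\text{ reversible with a negative eigenvalue},\\ \Theta(s),& M\text{ non-reversible}.\end{cases}$$

Let $N_\star$ be the least size of a set of stabilizing modes in $\mathcal B$ over which some policy is not stabilizing.

**Theorem 4.** Let $\mathcal K$ be a compact set of ergodic $n$-state transition matrices whose reversible parts have only positive eigenvalues. For all non-reversible $M\in\mathcal K$ and all $s>0$,
$$N_\star=\Theta(1/\Delta),\qquad m_\star(s)=\Theta\big(\Delta\min\{s,\Delta\}\big).$$
The implied constants depend only on $\mathcal K$, $\lambda$ and $\underline d$.

**Remark 2.** On such a channel, switching among fewer than $\eta/\Delta$ stabilizing modes in $\mathcal B$ never reveals the problem. A margin $K\Delta^2$ removes it at every switching speed.

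### D. The Role of Convexity

**Proposition 1.**

(i) If $r$ is convex and $\lambda^2\sum_{j=1}^Nr(d_j)<1$, then every policy over $\{d_1,\dots,d_N\}$ is stabilizing.

(ii) For every $N\ge2$, there are an $N^2$-state channel with convex $r$ and $N$ modes with $r(d_j)<1.6/N$ whose round-robin schedule is not stabilizing for any $\lambda\ge2$.

**Remark 3.** Convexity of $r$ thus protects $N$ modes at the price of a factor $N$ in (1). By (ii) with $\lambda=2$, this order cannot be improved.

## IV. Analysis of the Outage Probability

### A. Reduction to Runs of Drops

For a fixed sequence of modes, the probability of $k$ consecutive drops is
$$Q(d_1,\dots,d_k)=\pi^\top D_1M\cdots D_kM\mathbf 1 .$$

**Lemma 1.**

(i) Suppose that every run of $k$ consecutive modes that a policy can generate satisfies $Q\le K\sigma^k$, for all $k$, where $\lambda^2\sigma<1$. Then the policy is stabilizing.

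(ii) If instead every such run satisfies $Q\ge\sigma^k$, where $\lambda^2\sigma>1$, then the policy is not stabilizing.

(iii) The schedule repeating $d_1,\dots,d_N$ is stabilizing if and only if $\lambda^{2N}\rho(D_1M\cdots D_NM)<1$.

**Lemma 2.** Let $M$ be reversible.

(i) $Q(d_1,\dots,d_k)\le\prod_{t<k}\rho(D_tMD_{t+1}M)^{1/2}$.

(ii) If $M$ has no negative eigenvalue, then $Q(d_1,\dots,d_k)\le\prod_tr(d_t)$.

(iii) If $M$ has no eigenvalue in $(0,1)$, then $Q(d_1,\dots,d_k)\ge\prod_tr(d_t)$.

*Proof.* See Appendix A. ∎

### B. The Excess Growth of a Schedule

For positive vectors, define
$$\Psi(d_1,\dots,d_N)=\log\rho(D_1M\cdots D_NM)-\sum_{t=1}^N\log r(d_t).$$
Multiplying any $d_t$ by a positive scalar leaves $\Psi$ unchanged.

**Lemma 3 (Short schedules).**

(i) For fixed $M$ and $N$, and modes in $\mathcal B$, we have $|\Psi(d_1,\dots,d_N)|\le K\max_t|d_t-d_1|^2$.

(ii) If $M$ is reversible, $Mf=\mu f$, $\mu\ne1$ and $\langle f,f\rangle=1$, then
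$$\Psi(\mathbf 1+\epsilon f,\mathbf 1-\epsilon f)=-\frac{4\mu}{1-\mu^2}\,\epsilon^2+O(\epsilon^3).$$

*Proof.* See Appendix B. ∎

**Lemma 4 (Slow loops).** Fix $\zeta\in(0,1)$ and any compact set of ergodic transition matrices. There are constants $K,\eta$ with the following property. For each $M$ in the set, there are a number $\phi\ge\eta\Delta$ and a smooth 1-periodic curve $d(\tau)$ such that
$$|d(\tau)-\mathbf 1|\le\zeta,\qquad r(d(\tau))=1,\qquad|\dot d(\tau)|\le K,$$
and, for all $N\ge1$ and both choices of sign,
$$\Big|\Psi\big(d(0),d(\pm\tfrac1N),\dots,d(\pm\tfrac{N-1}N)\big)\mp\phi\Big|\le\frac KN. \tag{4}$$

*Proof.* See Appendix C. ∎

### C. The Cost of a Single Switch

**Lemma 5.** There is a bounded function $g$ on $\mathcal B\times\mathcal B$ such that, for all $k$ and all modes in $\mathcal B$,
$$Q(d_1,\dots,d_k)\le K\prod_{t=1}^kr(d_t)\,\exp\sum_{t<k}g(d_t,d_{t+1}). \tag{5}$$
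It has the following properties.

(i) $g(d,d')\le K|d-d'|$. If $M$ is reversible, then $g(d,d')\le K|d-d'|^2$.

(ii) Uniformly over the set $\mathcal K$ of Theorem 4, $g(d,d')\le K\Delta\min\{|d-d'|,\Delta\}$. Moreover, the sum of $g$ around any cycle of $\ell$ modes is nonpositive whenever $\ell\Delta\le\eta$.

*Proof.* See Appendix D. ∎

## V. Proof of the Main Results

For a positive vector $d$, put $d^{[m]}=\lambda^{-2}e^{-m}d/r(d)$, so that $\lambda^2r(d^{[m]})=e^{-m}$. The number $r(d)$ lies between the smallest and largest entries of $d$, and $\underline d<\lambda^{-2}<1$. Hence there is $\zeta\in(0,1)$, independent of $M$, such that $d^{[m]}\in\mathcal B$ whenever $|d-\mathbf 1|\le\zeta$ and $|m|\le\zeta$. We use this $\zeta$ in Lemma 4. For such vectors, Lemma 1(iii) gives
$$\text{the schedule }d_1^{[m]},\dots,d_N^{[m]}\text{ is stabilizing}\iff\Psi(d_1,\dots,d_N)<Nm. \tag{6}$$

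### A. Proof of Theorem 1

Sufficiency in (i) follows from Lemmas 2(ii) and 1(i), with $\sigma$ the largest value of $r$ on the set. Sufficiency in (ii) follows from Lemmas 2(iii) and 1(ii), with $\sigma$ the smallest value.

Suppose that the condition in (i) fails. Then there are vectors within $\zeta$ of $\mathbf 1$ with $\Psi>0$. If $M$ is reversible, Lemma 3(ii) supplies them with $\mu<0$. Otherwise, Lemma 4 supplies them with the plus sign and large $N$. For small $m>0$, the modes $d_t^{[m]}$ are stabilizing, while their schedule is not, by (6).

Suppose that the condition in (ii) fails. Lemma 3(ii) with $\mu\in(0,1)$, or Lemma 4 with the minus sign, gives $\Psi<0$. For $m<0$ close to zero, the modes $d_t^{[m]}$ are destabilizing, while their schedule is stabilizing, by (6). ∎

### B. Proof of Theorem 2

(i) If (3) holds on all edges, apply Lemmas 2(i) and 1(i). If it fails on an edge, alternating along that edge is not stabilizing, by Lemma 1(iii).

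(ii) Take the curve of Lemma 4, for which $\phi>0$, and let $m=\phi/(2N)$. Use the vertices $d(t/N)^{[m]}$ for $0\le t<N$. Join cyclic neighbors and add all loops.

Every edge has length at most $K/N$. By Lemma 3(i), any admissible schedule of period $\ell\le L$ has $\Psi\le K_L/N^2$, with $K_L$ independent of $N$. For large $N$ this is less than $\ell m$, so the schedule is stabilizing. In contrast, the full circuit has $\Psi\ge\phi-K/N\ge Nm$ for large $N$, so it is not stabilizing. ∎

### C. Proof of Theorem 3

The first case follows from Lemmas 2(ii) and 1(i).

By (5) and Lemma 1(i), any margin larger than $\sup_{|d-d'|\le s}g(d,d')$ suffices. Lemma 5(i) therefore gives the upper bounds in the other two cases.

In the second case, use Lemma 3(ii) with $\mu<0$ and $\epsilon$ a small constant multiple of $s$. Set $m=\Psi/2\ge\eta s^2$. The two modes $(\mathbf 1\pm\epsilon f)^{[m]}$ are within distance $s$, and their alternation is not stabilizing by (6). Thus $m_\star(s)\ge\eta s^2$.

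In the third case, use Lemma 4 with $N=\lceil K'/s\rceil$ and $m=\phi/(2N)$, where $K'$ is a large constant. For small $s$, the steps are at most $s$ and $\Psi\ge Nm$. Thus $m_\star(s)\ge m\ge\eta s$. ∎

### D. Proof of Theorem 4

Take $\eta\le\zeta$ in Lemma 4, and set
$$N=\Big\lceil\frac{K'}{\min\{s,\Delta\}}\Big\rceil,\qquad m=\frac{\eta\Delta}{2N}.$$
If the constant $K'\ge1$ is large enough, the schedule $d(t/N)^{[m]}$ has steps at most $s$ and $\Psi\ge\eta\Delta/2=Nm$. It is not stabilizing by (6). Since $\Delta\le1$, this proves the lower bound on $m_\star(s)$. Taking $s=\Delta$ gives $N_\star\le K/\Delta$.

The upper bound on $m_\star(s)$ follows from Lemma 5(ii), as in the preceding proof.

Finally, consider $N\le\eta/\Delta$ stabilizing modes in $\mathcal B$, with $\eta$ from Lemma 5(ii). Any finite sequence of them can be reduced to a path without repeated modes by successively deleting cycles of length at most $N$. Each deleted cycle has a nonpositive sum of $g$. The sum in (5) is therefore at most $N\sup|g|$, whatever the value of $k$. By Lemma 1(i), all policies are stabilizing, so $N_\star>\eta/\Delta$. ∎

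### E. Proof of Proposition 1

(i) Let $\bar d=\sum_jd_j$. Then $D_jM\le\bar DM$ entrywise, and $r(\bar d)\le\sum_jr(d_j)$ by convexity and homogeneity. Apply Gelfand's formula and Lemma 1(i).

(ii) Let $n=N^2$ and $a=1-1/N$, and index the states modulo $n$. With $(\Sigma u)_i=u_{i+1}$, take
$$M=(1-a)(I-a\Sigma)^{-1},\qquad p_{ij}=\frac{(1-a)\,a^{(j-i)\bmod n}}{1-a^n}.$$
For $d\ne0$, let $x\ge0$ be a Perron vector of $DM$ and put $u=Mx>0$. Then $(1-(1-a)d(i)/r(d))\,u_i=au_{i+1}$. Multiplying over $i$ gives
$$\varphi\big(d/r(d)\big)=-n\log a,\qquad\text{where }\ \varphi(d)=-\sum_i\log\big(1-(1-a)d(i)\big).$$
The function $\varphi$, set to $+\infty$ outside its domain, is convex and increasing along rays. Hence $\{r\le1\}=\{\varphi\le-n\log a\}$ is convex, and so is the homogeneous function $r$.

Split the states into $N$ consecutive arcs of length $N$, and let $d_j$ be the indicator of arc $j$. The last display gives
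$$r(d_j)=\frac{1-a}{1-a^N}<\frac{1.6}N .$$
The block of $M$ from each arc to the next has entries $(1-a)a^{N+l-i}/(1-a^n)$ for $0\le i,l<N$. It has rank one and eigenvalue $a^N/(1-a^n)\ge1/4$. Thus $\rho(D_1M\cdots D_NM)\ge4^{-N}$, and Lemma 1(iii) applies. ∎

## VI. Numerical Examples

We take $\lambda=1.15$, the value for the Pendubot in [1]. The first three channels below also come from [1]. Let $d=(1,0)$ and $d'=(0,1)$.

For $M=\left[\begin{smallmatrix}0.1&0.9\\0.9&0.1\end{smallmatrix}\right]$, both modes have $\lambda^2r\approx0.13$. Every mode on the segment between them has $r\le0.5$ and is stabilizing. Yet $\lambda^2\rho(DMD'M)^{1/2}\approx1.19$, so alternation is unstable.

For $M=\left[\begin{smallmatrix}0.9&0.1\\0.1&0.9\end{smallmatrix}\right]$, the values $0.13$ and $1.19$ exchange roles. Each mode is destabilizing, and alternation is stable.

The three-state channel with rows $(0.1,0.45,0.45)$, $(0.25,0.5,0.25)$ and $(0.1,0.1,0.8)$ is reversible, since $p_{12}p_{23}p_{31}=p_{13}p_{32}p_{21}$. Its eigenvalues are $1$ and approximately $0.504$ and $-0.104$. Switching can therefore both destroy and create stability, and test (3) is exact.

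Finally, let $M=\frac12I+(\frac14+b)\Sigma+(\frac14-b)\Sigma^\top$ on three states, with $0\le b\le\frac14$. Its reversible part has eigenvalues $1,\frac14,\frac14$, and $\Delta=2b/3$. For $b>0$ and modes in $\mathcal B$, Theorem 4 shows that instability requires $\Theta(1/b)$ stabilizing modes. The margin needed against unrestricted switching is $\Theta(b^2)$.

## VII. Conclusions

Condition (1) remains a valid certificate under switching exactly for reversible channels without negative eigenvalues. For other reversible channels, the pairwise condition (3) replaces it. Every non-reversible channel admits arbitrarily slow schedules of stabilizing modes that are unstable. We have not determined the leading constants in Theorems 3 and 4, or treated mode selection based on delayed channel states.

## Appendix A: Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

(i) For $k\le t$, condition on the seed, the outcomes before slot $t-k$, and the channel up to slot $t-k$. The modes used if the next $k$ packets are all dropped now form a fixed sequence. The conditional probability of $\delta_t\ge k$ is an entry of the corresponding vector $D_1M\cdots D_kM\mathbf 1$, so it is at most $Q/\min_i\pi_i$. By (2),
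$$\mathsf E[\operatorname{Tr}P_t]\le K\sum_{k\ge0}c(k+1)\sigma^k<\infty$$
uniformly in $t$.

(ii) Conditioning on the seed gives $\mathsf{Prob}[\delta_t=t]\ge\sigma^t$. Hence $\mathsf E[\operatorname{Tr}P_t]\ge c(t+1)\sigma^t\to\infty$.

(iii) All cyclic rotations $\Phi$ of the product have the same spectral radius $\varrho$. If $\lambda^{2N}\varrho<1$, Gelfand's formula gives the hypothesis of (i).

Otherwise, for $jN\le t$ and a suitable rotation, stationarity gives
$$\mathsf{Prob}[\delta_t\ge jN]=\pi^\top\Phi^j\mathbf 1\ge\varrho^j\min_i\pi_i .$$
Thus $\mathsf{Prob}[\delta_t\ge k]\ge\eta\lambda^{-2k}$ for $k\le t-N$. Since $c$ is nondecreasing,
$$\mathsf E[\operatorname{Tr}P_t]\ge\eta\sum_{k=1}^{t-N}\frac{c(k+1)-c(k)}{\lambda^{2k}}\ge\eta\Big((\lambda^2-1)\sum_{k=2}^{t-N}\frac{c(k)}{\lambda^{2k}}-c(1)\Big).$$
This tends to infinity by (2). ∎

### B. Proof of Lemma 2

(i) Write
$$Q=\Big\langle D_1^{1/2}\mathbf 1,\ \prod_{t<k}\big(D_t^{1/2}MD_{t+1}^{1/2}\big)\,D_k^{1/2}\mathbf 1\Big\rangle .$$
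The two end vectors have $\pi$-norm at most one. Since $M=M^*$,
$$\|D^{1/2}MD'^{1/2}\|_\pi^2=\rho(D^{1/2}MD'MD^{1/2})=\rho(DMD'M). \tag{7}$$
This proves the claim.

(ii), (iii) By continuity, assume that all modes are positive. Define the symmetric form $q(u,u')=\langle u,Mu'\rangle$, and write $q(u)=q(u,u)$.

The matrix $DM$ is similar to the self-adjoint matrix $D^{1/2}MD^{1/2}$, so it is diagonalizable with real eigenvalues. Also, $q(DMu,u')=\langle DMu,Mu'\rangle$ is symmetric in $u,u'$. Distinct eigenspaces of $DM$ are therefore $q$-orthogonal. Decomposing $u=\sum_\nu u_\nu$ along them, with $r=r(d)$, gives
$$q(DMu)-r^2q(u)=\sum_{\nu\ne r}(\nu^2-r^2)\,q(u_\nu). \tag{8}$$

In case (ii), $q\ge0$, so (8) is nonpositive. In case (iii), $q$ has exactly one positive eigenvalue, and it is positive on the Perron vector of $DM$. Thus $q(u_\nu)\le0$ for $\nu\ne r$, and (8) is nonnegative.

Now let $u=D_1M\cdots D_kM\mathbf 1$. Starting from $q(\mathbf 1)=1$, we get $q(u)\le\prod_tr(d_t)^2$ in case (ii), and the reverse inequality in case (iii). Finally, $u_0=u-Q\mathbf 1$ is orthogonal to $\mathbf 1$, so $q(u)=Q^2+q(u_0)$. The last term is nonnegative in case (ii) and nonpositive in case (iii). ∎

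## Appendix B: Proof of Lemma 3

(i) The product has the zero pattern of the primitive matrix $M^N$. Its Perron root is simple, so $\Psi$ is smooth. The function $\Psi$ vanishes when all its arguments coincide, so its $N$ partial gradients sum to zero there. By cyclic symmetry they are equal, and hence all zero. Taylor's theorem gives the claim.

(ii) Let $P$ be an ergodic stochastic matrix with stationary distribution $\pi$, and suppose that $\pi^\top P_1\mathbf 1=0$. Expanding the eigenvalue equation shows that the Perron root of $P+\epsilon P_1+\epsilon^2P_2$ is
$$1+\epsilon^2\pi^\top(P_2\mathbf 1+P_1z)+O(\epsilon^3),\qquad\text{where }(I-P)z=P_1\mathbf 1 .$$
Put $F=\operatorname{diag}(f)$, and note that $\pi^\top f=0$.

For $(I\pm\epsilon F)M$, we have $P_1=\pm FM$, $P_2=0$ and $z=\pm f/(1-\mu)$. The coefficient of $\epsilon^2$ is $\mu/(1-\mu)$.

For $(I+\epsilon F)M(I-\epsilon F)M$, we have $P=M^2$, $P_1=FM^2-MFM$, $P_2=-FMFM$ and $z=f/(1+\mu)$. The coefficient is
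$$-\mu+\frac{\mu^2-\mu}{1+\mu}=-\frac{2\mu}{1+\mu}.$$
Subtracting $2\mu/(1-\mu)$ gives $-4\mu/(1-\mu^2)$. ∎

## Appendix C: Proof of Lemma 4

If $\Delta=0$, take the constant curve $\mathbf 1$. Assume now that $\Delta>0$.

For $\theta\in\mathbb R^n$, let $d=e^\theta/r(e^\theta)$, with the exponential taken entrywise, and let $B=DM$. Let $x,y>0$ be the right and left Perron vectors of $B$, normalized by $\pi^\top x=y^\top x=1$.

The matrices on the segment from $\bar M$ to $M$ are ergodic and share the distribution $\pi$. The union of these segments is compact. Since Perron roots of primitive matrices are simple, $x$ and $y$ are smooth in $(M,\theta)$. Their derivatives of each fixed order are uniformly bounded on this union, for bounded $\theta$.

### A. The Limit of a Slow Loop

For a smooth 1-periodic curve $\theta(\tau)$, put
$$a=y^\top\dot x,\qquad\phi=\int_0^1a\,d\tau,\qquad z=(I-B+xy^\top)^{-1}(B\dot x-ax).$$
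Since $y^\top(B\dot x-ax)=0$, we have $y^\top z=0$ and $(I-B)z=B\dot x-ax$.

Let $u=x+z/N$, which is bounded away from zero for large $N$. Taylor's theorem gives
$$B(\tau)\,u(\tau+\tfrac1N)=x+\frac{B\dot x+Bz}N+O(N^{-2})=x+\frac{z+ax}N+O(N^{-2}).$$
The left side therefore lies entrywise between the two vectors $e^{a(\tau)/N\pm K/N^2}u(\tau)$.

Multiply these inequalities around the period. The product of the matrices $B(t/N)$ maps the positive vector $u(0)$ to a vector between $e^{\phi-K/N}u(0)$ and $e^{\phi+K/N}u(0)$. Its spectral radius lies between the same two factors, which proves (4) with the plus sign. Reversing the curve changes the sign of $\phi$. Small values of $N$ are covered by enlarging $K$.

It remains to choose a curve, with uniformly bounded derivatives, for which $\phi\ge\eta\Delta$.

### B. The Curvature

Let $f_1,f_2$ have unit $\pi$-norm and satisfy $\pi^\top f_1=\pi^\top f_2=0$. Let $\partial_1,\partial_2$ denote derivatives in these directions. Let $\theta(\tau)=\alpha_1f_1+\alpha_2f_2$, where $(\alpha_1,\alpha_2)$ runs counterclockwise at constant speed around the circle of radius $\epsilon$. Green's theorem gives
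$$\phi=\iint_{\alpha_1^2+\alpha_2^2\le\epsilon^2}\kappa_M(\alpha_1f_1+\alpha_2f_2)\,d\alpha_1d\alpha_2,\qquad\kappa_M=\partial_1y^\top\partial_2x-\partial_2y^\top\partial_1x. \tag{9}$$

For a reversible channel, $y=\Pi Mx/(x^\top\Pi Mx)$. Then $y^\top dx=\frac12d\log(x^\top\Pi Mx)$ is exact, so the curvature vanishes. In particular $\kappa_{\bar M}\equiv0$. The mean value theorem along the segment from $\bar M$ to $M$ now gives, for bounded $\theta$,
$$|\nabla_\theta\kappa_M(\theta)|\le K\Delta. \tag{10}$$

Next we compute $\kappa_M(0)$. Put
$$M_0=M-\mathbf 1\pi^\top,\qquad Z=(I-M_0)^{-1},\qquad G=M_0Z^2 .$$
At $\theta=0$ we have $x=\mathbf 1$, $y=\pi$ and $\partial_ir(e^\theta)=\pi^\top f_i=0$. Differentiating the two eigenvector equations gives
$$\partial_jx=Zf_j,\qquad\partial_iy^\top(I-M)=f_i^\top\Pi M .$$
Since $Zf_j=(I-M)Z^2f_j$, it follows that $\partial_iy^\top\partial_jx=\langle f_i,Gf_j\rangle$. Therefore
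$$\kappa_M(0)=\langle f_1,(G-G^*)f_2\rangle. \tag{11}$$

### C. The Curvature Controls the Defect

Let $R=Z-\frac12I$. Its eigenvalues are $(1+\mu)/(2(1-\mu))$, where $\mu$ ranges over the eigenvalues of $M_0$. Ergodicity gives $|\mu|<1$, so these have positive real parts. The Lyapunov map $X\mapsto RX+XR^*$ is therefore invertible. By compactness, its inverse is uniformly bounded.

We have $G=Z^2-Z=R^2-\frac14I$. With $X=R-R^*=Z(M-M^*)Z^*$, this gives
$$G-G^*=RX+XR^* .$$
Consequently,
$$\|G-G^*\|_\pi\ge\eta\|M-M^*\|_\pi\ge\eta\Delta .$$

The skew-adjoint matrix $G-G^*$ annihilates $\mathbf 1$. We may thus choose $f_1,f_2$ as above so that (11) equals $\|G-G^*\|_\pi$. By (10), the integrand in (9) is at least $(\eta-K\epsilon)\Delta$. Fix $\epsilon$, independently of $M$, so small that this is at least $\eta\Delta/2$ and that $|d(\tau)-\mathbf 1|\le\zeta$. Then $\phi$ is at least a constant multiple of $\Delta$. ∎

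## Appendix D: Proof of Lemma 5

### A. Construction and Part (i)

For $d>0$, let $x,y$ be the right and left Perron vectors of $DM$. Let $\Omega_d$ be the positive diagonal matrix with $[\Omega_d^2]_{ii}$ proportional to $d(i)y_i/x_i$ and $\operatorname{Tr}\Omega_d^2=1$. Define
$$T(d,d')=\frac{\Omega_dD^{1/2}MD'^{1/2}\Omega_{d'}^{-1}}{\sqrt{r(d)r(d')}},\qquad g(d,d')=\log\|T(d,d')\| .$$
The inner factors $\Omega$ cancel in the product of the matrices $T(d_t,d_{t+1})$. The end factors are bounded on $\mathcal B$. This proves (5).

The positive vector with entries $\sqrt{x_iy_i}$ is fixed by both $T(d,d)$ and its transpose. It is therefore a Perron vector of $T(d,d)^\top T(d,d)$, and $g(d,d)=0$. Since $T$ is smooth, $g\le K|d-d'|$.

For reversible $M$, the vector $y$ is proportional to $\Pi D^{-1}x$, so $\Omega_d=\Pi^{1/2}$. By (7), $g=\frac12\Psi(d,d')$, and Lemma 3(i) gives the quadratic bound.

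### B. Part (ii)

The function $g$ is unchanged when either argument is multiplied by a positive scalar. We therefore regard it as a function of $\theta,\theta'$, the Euclidean projections of $\log d,\log d'$ onto $\mathbf 1^\perp$. These range over a compact convex set, and $|\theta-\theta'|\le|d-d'|/\underline d$.

Let $\bar g$ be the function constructed from $\bar M$. We first show that
$$\bar g(\theta,\theta')\le-\eta|\theta-\theta'|^2. \tag{12}$$

The matrix $S=\Pi^{1/2}\bar M\Pi^{-1/2}$ is positive definite. Put $H=S^{1/2}DS^{1/2}/\rho(DS)$, and define $H'$ from $d'$ in the same way. Then
$$e^{\bar g}=\rho(HH')^{1/2}=\|H^{1/2}H'^{1/2}\|\le\tfrac12\|H+H'\| .$$
The last step is the matrix arithmetic–geometric mean inequality [11]. It holds because, for unit vectors $w,w'$,
$$4w^\top H^{1/2}H'^{1/2}w'\le|H^{1/2}w+H'^{1/2}w'|^2\le2\|H+H'\| .$$

Let $\xi>0$ be the Perron vector of $DS$ with $\xi^\top S\xi=1$. Then $v=S^{1/2}\xi$ is a unit eigenvector for the simple top eigenvalue $1$ of $H$. By compactness, $H\preceq(1-\gamma)I+\gamma vv^\top$ for a uniform $\gamma>0$. Since $v^\top v'=\xi^\top S\xi'>0$,
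$$e^{\bar g}\le1-\gamma+\frac\gamma2(1+v^\top v')=1-\frac\gamma4|v-v'|^2 .$$
Also, $\log d(i)-\log\rho(DS)=\log\xi_i-\log(S\xi)_i$, and the entries of $\xi$ and $S\xi$ are uniformly bounded below. Hence $|\theta-\theta'|\le K|\xi-\xi'|\le K|v-v'|$. This proves (12).

Every matrix on the segment from $\bar M$ to $M$ is irreducible and has the positive diagonal of $S$. For each of them, $T^\top T$ is irreducible, so its top eigenvalue is simple. Thus $g$ is jointly smooth in the channel matrix and in $\theta,\theta'$.

It follows that the first and second derivatives of $g-\bar g$ in $(\theta,\theta')$ are bounded by $K\Delta$. Since $g-\bar g$ vanishes at $\theta=\theta'$, (12) gives
$$g\le K\Delta|\theta-\theta'|-\eta|\theta-\theta'|^2\le K\Delta\min\{|d-d'|,\Delta\}.$$

For the claim about cycles, let $b(\theta)$ be the gradient of $g-\bar g$ in its second argument at $(\theta,\theta)$. It is $K\Delta$-Lipschitz. Consider a cycle $\theta_1,\dots,\theta_\ell,\theta_{\ell+1}=\theta_1$ with steps $e_t=\theta_{t+1}-\theta_t$. Taylor's theorem and (12) give
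$$\sum_tg(\theta_t,\theta_{t+1})\le\sum_tb(\theta_t)^\top e_t+(K\Delta-\eta)\sum_t|e_t|^2 .$$
Since $\sum_te_t=0$,
$$\sum_tb(\theta_t)^\top e_t=\sum_t\big(b(\theta_t)-b(\theta_1)\big)^\top e_t\le K\Delta\Big(\sum_t|e_t|\Big)^2\le K\Delta\ell\sum_t|e_t|^2 .$$
The sum around the cycle is therefore at most $(K\Delta\ell-\eta)\sum_t|e_t|^2$. It is nonpositive once $\ell\Delta$ is below a uniform constant. ∎
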